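# A Higher-Order Surrogate Value Function Formulation for Nonconvex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Dai, Liu and Ma replace the value function of a bilevel program by the lower level objective at a reference stationary point. They prove equivalence when the lower level Lagrangian is pseudoconvex and Karush–Kuhn–Tucker (KKT) points exist. We construct a surrogate for which neither condition is needed. It uses Taylor coefficients at a fixed finite set of nodes and at a few variable reference points. For an open and dense set of smooth problems with $d$ upper level variables, $d$ reference points and derivatives of order $d+2$ give an exact single-level formulation, whatever the size of the lower level problem. The number $d$ is optimal, and the order is optimal when $d$ is even. For analytic data we give a necessary and sufficient condition for exactness. For a class of scalar lower levels that includes Mirrlees' problem, we obtain an explicit complementarity program with the same local and global solutions as the bilevel program.

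## 1 Introduction

In a bilevel program, one decision maker optimizes over the optimal responses of another. We consider

$$({\rm BP})\qquad \min_{x,y}\ F(x,y)\quad{\rm s.t.}\quad x\in X,\ y\in S(x),$$

where $S(x)$ is the solution set of

$$({\rm P}_x)\qquad \min_z\ f(x,z)\quad{\rm s.t.}\quad z\in Y(x):=\{z\in B: g(x,z)\le0\}.$$

The set $X\subset\mathbb R^d$ is compact, and $B\subset\mathbb R^l$ is a compact box with nonempty interior. The functions $f,g_1,\dots,g_m$ are $C^\infty$ on $\mathbb R^d\times\mathbb R^l$, and $F$ is arbitrary. We write $V(x)$ for the optimal value of $({\rm P}_x)$ and $\mathcal F$ for the feasible set of (BP).

The value function formulation [2, 3] describes $\mathcal F$ by $y\in Y(x)$ and $f(x,y)\le V(x)$. This description is always correct, but $V(x)$ depends on the data at infinitely many points. The KKT formulation [4] and the Wolfe and Mond–Weir formulations [5, 6] evaluate the data at one or two points. Their equivalence theorems require generalized convexity and constraint qualifications. Xu, Dai, Liu and Ma [1] proposed the surrogate value function formulation

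$$({\rm SVF})\qquad \min_{x,y,u,s}F(x,y)\quad{\rm s.t.}\quad x\in X,\ y\in Y(x),\ f(x,y)\le f(x,u),\ (u,s)\text{ is a KKT pair of }({\rm P}_x).$$

Their main result [1, Theorem 3.1] is that SVF and (BP) are equivalent if the lower level Lagrangian is pseudoconvex and KKT pairs exist.

Without convexity, the available results are local, approximate or restricted to special data.

- Mirrlees [7] proposed comparing $y$ with the other stationary points. Jongen and Shikhman [8] described the generic local structure of $\mathcal F$ for $d=1$. Bai, Yao, Ye and Zhang [9] obtained equivalence on directional neighborhoods under a single-valued localization assumption.
- Bolte, Le, Pauwels and Vaiter [10] work with lower levels that are Morse for every $x$. Jiang, He, Hong and Zhang [11] showed that the usual regularity conditions cannot be enforced at every $x$ by a small perturbation.
- Global methods for bilevel and semi-infinite programs [12, 13] work up to a tolerance.
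- Polynomial and rational data admit exact reformulations by real algebraic methods; see, for example, [14].

Some restriction is to be expected, since smooth bilevel programming is as hard as lower semicontinuous minimization [15]. We know of no earlier formulation that uses finitely many evaluations and is exact on a neighborhood of a generic smooth problem.

Our starting point is that, for convex data, $f(x,u)$ is the optimal value of the linearization of $({\rm P}_x)$ at a KKT point $u$. We replace linearizations by higher-order Taylor minorants, whose first-order form is classical in global optimization [16]. Fix $k\ge1$ and $\rho\ge0$. For $w\in B$, let $T^k_wf(x,\cdot)$ be the Taylor polynomial of order $k$ of $f(x,\cdot)$ at $w$. Put

$$f_w(x,z):=T_w^kf(x,z)-\rho\|z-w\|^{k+1},$$

and define $g_{i,w}$ in the same way. For a nonempty finite set $A\subset B$, the surrogate value is

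$$W(x,A):=\min\Big\{\max_{w\in A}f_w(x,z):\ z\in B,\ g_{i,w}(x,z)\le0\ \text{ for all } i \text{ and all } w\in A\Big\},$$

with $\min\emptyset=+\infty$. Given a fixed finite set $G\subset B$ and an integer $N\ge0$, the higher-order formulation is

$$({\rm HSVF})\qquad\begin{aligned}\min_{x,y,u}\quad&F(x,y)\\ {\rm s.t.}\quad&f(x,y)\le W\big(x,G\cup\{y,u_1,\dots,u_N\}\big),\\&x\in X,\quad y\in Y(x),\quad u_1,\dots,u_N\in B.\end{aligned}$$

Unlike $V$, the surrogate $W$ is a fixed semialgebraic function of finitely many points and derivatives. As a result, HSVF can be written as an ordinary nonlinear program (Proposition 3.1).

Our contributions are the following.

(i) For an open and dense set of data $(f,g)$, HSVF with $N=d$, $k=d+2$ and any sufficiently fine $G$ is equivalent to (BP), for every $F$ (Theorem 3.2). No convexity, constraint qualification or multiplier is assumed, and $V$ may be discontinuous.

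(ii) No formulation based on local information achieves this with fewer than $d$ reference points. For even $d$, the order in HSVF cannot be lowered (Theorem 3.4). For analytic data, we characterize the problems for which HSVF can be made exact (Theorem 3.3).

(iii) For a class of scalar lower levels, we give a complementarity formulation whose feasible set is homeomorphic to $\mathcal F$ (Theorem 4.1). It applies to Mirrlees' problem, on which SVF has the wrong global solution.

Section 2 collects the tools and shows why SVF has to be changed. Section 3 analyzes HSVF, Section 4 treats scalar lower levels, and Section 5 concludes.

We use the following notation. The data are $\varphi=(f,g)\in\mathcal D:=C^\infty(\mathbb R^{d+l},\mathbb R^{m+1})$, and

$$\varphi_{x,v}:=(f(x,\cdot)-v,\ g(x,\cdot)).$$

For a smooth map $\psi=(\psi_0,\dots,\psi_m)$ on $\mathbb R^l$, let $h_\psi:=\max_i\psi_i$. Let $\|\psi\|_B$ be the largest absolute value on $B$ of a partial derivative of order $0,\dots,2d+3$ of a component of $\psi$. The space $\mathcal D$ carries the topology of $\|\varphi\|:=\max_{x\in X}\|\varphi(x,\cdot)\|_B$. We denote by $\mathcal P$ the space of polynomial maps $\mathbb R^l\to\mathbb R^{m+1}$ of degree at most $2d+3$, and by $\mathcal N_B$ the normal cone to $B$. A finite set $G\subset B$ is an $\eta$-net if every point of $B$ is within distance $\eta$ of $G$.

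## 2 Preliminaries and an Illustrative Example

This section fixes the notion of equivalence, records two tools, and identifies the exact range of validity of SVF.

### 2.1 Equivalence Concepts and Tools

**Definition 2.1.** Consider a formulation with objective $F(x,y)$ and auxiliary variables. A *lift* of $(x,y)$ is a feasible point whose first two components are $(x,y)$. The formulation is *exact* if the pairs that have a lift are precisely those in $\mathcal F$. It is *equivalent* to (BP) if, in addition, a point of $\mathcal F$ is a local solution of (BP) whenever all its lifts are local solutions.

Exactness already gives the solution correspondences of [1, Theorem 3.1]. Global solutions correspond, and every lift of a local solution of (BP) is a local solution. Conversely, a lift that is optimal among all feasible points with $(x,y)$ near $(\bar x,\bar y)$ yields a local solution of (BP). Equivalence adds a converse of the kind used in [4], with no common neighborhood.

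We use the standard properties of semialgebraic sets [17]: the Tarski–Seidenberg theorem, cell decomposition and semialgebraic choice. In particular, every semialgebraic set is a finite union of images of open cubes under semialgebraic $C^\infty$ embeddings. A semialgebraic function of $t$ is, as $t\downarrow0$, either zero or asymptotic to a nonzero multiple of a rational power of $t$.

**Lemma 2.1** (Kergin interpolation [18, 19]). *Let $a_0,\dots,a_K\in\mathbb R^l$, let $\psi$ be smooth, and let $\Delta_q=\{t\in\mathbb R^q_+:\sum_i t_i\le1\}$. The polynomial*

$$z\mapsto\psi(a_0)+\sum_{q=1}^K\int_{\Delta_q}D^q\psi\Big(a_0+\sum_{i=1}^qt_i(a_i-a_0)\Big)[z-a_0,\dots,z-a_{q-1}]\,dt$$

*equals $\psi$ if $\psi$ is a polynomial of degree at most $K$. It has the same value and first derivatives as $\psi$ at every point that occurs at least twice among the $a_i$.*

For $u=(u_1,\dots,u_{d+2})$, let $\Pi_u\psi\in\mathcal P$ be this interpolant with each $u_j$ listed twice. The formula shows that $\Pi_u\psi$ is linear in $\psi$ and $C^\infty$ in $u$, even where points coincide. It also gives $\|\Pi_u\psi\|_B\le C\|\psi\|_B$ for $u\in B^{d+2}$.

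The next fact is familiar from stratification theory (compare [20]). We include a proof.

**Lemma 2.2.** *Let $O\subset\mathbb R^s$, $s\ge1$, be open and semialgebraic, and let $e:O\times(0,1)\to\mathbb R$ be semialgebraic. For every $a$ outside a semialgebraic set of dimension less than $s$, the function $e$ is $C^1$ near $(a,t)$ for all small $t$, and $\|\nabla_ae(a,t)\|=O(|e(a,t)|)$ as $t\downarrow0$.*

**Proof.** The set of $a$ at which the conclusion fails is semialgebraic. Suppose that it has interior points. By cell decomposition, it contains a closed ball $O'$ such that $e$ is $C^1$ and has constant sign near $O'\times(0,t_0)$, for some $t_0>0$. This sign is not zero, since otherwise the conclusion would hold.

For each $a\in O'$, the ratio $\|\nabla_ae\|/|e|$ is unbounded as $t\downarrow0$. Hence there are an index $i$ and an integer $n>1/t_0$ with

$$t^n\le|e(a,t)|\le t^{-n},\qquad \big|\partial_{a_i}\log|e(a,t)|\big|\ge t^{-1/n}\qquad(0<t<1/n).$$

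For fixed $(i,n)$ this is a closed condition on $a$. By Baire's theorem, one pair $(i,n)$ works on a ball, and so on a segment of some length $\gamma>0$ parallel to the $i$th axis. The mean value theorem gives $\gamma t^{-1/n}\le2n\log(1/t)$ for all small $t$, which is impossible. ∎

### 2.2 An Illustrative Counterexample

When we speak of SVF, the bounds defining $B$ are counted among the lower level constraints.

**Proposition 2.1.** *SVF is exact if and only if, for every $x\in X$ with $Y(x)\ne\emptyset$, the problem $({\rm P}_x)$ has a KKT point and all its KKT points are global minimizers.*

**Proof.** If $(u,s)$ is a KKT pair, then $(x,u,u,s)$ is feasible for SVF, so exactness forces $u\in S(x)$. Also, a point of $\mathcal F$ can have a lift only if a KKT pair exists. Conversely, the two conditions turn the constraint $f(x,y)\le f(x,u)$ into $f(x,y)\le V(x)$. ∎

The second condition is Martin's KT-invexity [21]. Thus pseudoconvexity in [1, Theorem 3.1] can be weakened only this far unless the formulation changes.

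**Example 2.1.** Consider Mirrlees' problem [7] with $X=[0,3]$, $B=[-2,2]$ and

$$F(x,y)=(x-2)^2+(y-1)^2,\qquad f(x,z)=-xe^{-(z+1)^2}-e^{-(z-1)^2}.$$

Its solution is approximately $(1,0.957)$. We have

$$f(2,-1)=-2-e^{-4}\ <\ f(2,1)=-1-2e^{-4}\ <\ f(2,\tfrac12)\approx-0.990.$$

Therefore $f(2,\cdot)$ attains its maximum over $[-1,1]$ at an interior point $u$. This point is stationary and satisfies $f(2,1)\le f(2,u)$. It follows that $(2,1,u,0)$ is a global solution of SVF, with value $0$, although $1\notin S(2)$.

The strict inequalities survive small perturbations of $f$. So SVF fails to be exact on an open set of problems, and a genericity assumption cannot repair it.

## 3 Analysis of the HSVF Formulation

Section 3.1 reduces equivalence to a growth condition. Sections 3.2 and 3.3 study this condition for generic smooth data and for analytic data. Section 3.4 gives the lower bounds.

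### 3.1 Equivalence under a Growth Condition

We first check that HSVF is a single-level problem.

**Proposition 3.1.** *There is a polynomial $\Psi$, depending only on $l,m,k,N,|G|$ and $B$, such that the first constraint of HSVF holds if and only if*

$$\Psi\big(f(x,y),\rho,(w,J_w)_w,s\big)=0$$

*for some real vector $s$. Here $w$ runs through $G$ and $y,u_1,\dots,u_N$, and $J_w$ lists the derivatives of $\varphi(x,\cdot)$ at $w$ of order at most $k$.*

**Proof.** The inequality $v\le W(x,A)$ says that, for every $z\in B$, one of the inequalities $f_w(x,z)\ge v$ or $g_{i,w}(x,z)>0$ holds. By the Tarski–Seidenberg theorem, this is a semialgebraic condition on $(v,\rho,(w,J_w)_w)$. Write the corresponding set as $\bigcup_\alpha\{p_\alpha=0,\ q_{\alpha\beta}>0\ \forall\beta\}$, and take

$$\Psi=\prod_\alpha\Big(p_\alpha^2+\sum_\beta(q_{\alpha\beta}s_{\alpha\beta}^2-1)^2\Big).\qquad∎$$

Let $M_k=M_k(\varphi)$ be the maximum of $\|D_z^{k+1}\varphi_i\|/(k+1)!$ over $X\times B$ and all components $\varphi_i$. For $x\in X$ and $z,w\in B$, Taylor's theorem gives

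$$(\rho-M_k)\|z-w\|^{k+1}\le f(x,z)-f_w(x,z)\le(\rho+M_k)\|z-w\|^{k+1},\tag{3.1}$$

and likewise for each $g_i$. When $Y(x)\neq\emptyset$, put

$$H(x,z):=\max\{f(x,z)-V(x),\,g_1(x,z),\dots,g_m(x,z)\}.$$

On $B$, this function is nonnegative and vanishes exactly on $S(x)$.

**Assumption 3.1** (growth with constants $k,N$ and $c>0$). For every $x\in X$ with $Y(x)\ne\emptyset$, there is a nonempty set $U\subset B$ of at most $N+1$ points such that

$$H(x,z)\ge c\,{\rm dist}(z,U)^k\qquad\text{for all }z\in B.\tag{3.2}$$

The set $U$ may contain nonoptimal and infeasible points. This is what allows $c$ to be independent of $x$ when $S$ jumps.

**Theorem 3.1.** *Let $\rho\ge M_k$.*

*(i) Every feasible point of HSVF satisfies $(x,y)\in\mathcal F$.*

*(ii) If Assumption 3.1 holds with constants $k,N,c$, and $G$ is an $\eta$-net with $2\rho\eta<c$, then HSVF is equivalent to (BP).*

*(iii) If $\rho>M_k$ and HSVF is exact, then Assumption 3.1 holds with constants $k+1$, $N+|G|$ and $\rho-M_k$.*

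**Proof.** (i) By (3.1), $f_w\le f$ and $g_{i,w}\le g_i$. Hence $W(x,A)\le V(x)$ for every $A$, and feasibility gives $y\in S(x)$.

(ii) Let $(x,y)\in\mathcal F$, and let $U$ satisfy (3.2). Since $H(x,y)=0$, we have $y\in U$. Write $U=\{y,u_1,\dots,u_N\}$, repeating points if necessary, and put $A=G\cup U$.

Let $z$ be feasible in the definition of $W(x,A)$. Let $w$ be a nearest point of $A$ to $z$, and put $\delta=\|z-w\|$. If $\delta=0$, the minorants at $w$ agree with the data at $z$. Then $z\in Y(x)$ and $f_w(x,z)=f(x,z)\ge V(x)$. If $\delta>0$, we use $\delta\le\eta$ and $\delta\le{\rm dist}(z,U)$ to obtain

$$\max\Big\{f_w(x,z)-V(x),\ \max_i g_{i,w}(x,z)\Big\}\ge H(x,z)-2\rho\delta^{k+1}\ge(c-2\rho\eta)\delta^k>0.$$

As $g_{i,w}(x,z)\le0$, this gives $f_w(x,z)>V(x)$. Thus $W(x,A)\ge V(x)=f(x,y)$, and $(x,y,u)$ is a lift. Together with (i), this proves exactness.

Now suppose that $(\bar x,\bar y)\in\mathcal F$ is not a local solution. Take $(x^n,y^n)\to(\bar x,\bar y)$ in $\mathcal F$ with $F(x^n,y^n)<F(\bar x,\bar y)$, and construct lifts $(x^n,y^n,u^n)$ as above. Along a subsequence, $u^n\to\bar u$. Since

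$$V(x^n)=f(x^n,y^n)\to f(\bar x,\bar y)=V(\bar x),$$

inequality (3.2) holds at $\bar x$ with $U=\{\bar y,\bar u_1,\dots,\bar u_N\}$. By the preceding paragraph, $(\bar x,\bar y,\bar u)$ is a lift, and it is not a local solution.

(iii) Let $y\in S(x)$, take a lift, and put $A=G\cup\{y,u_1,\dots,u_N\}$. Then $W(x,A)\ge V(x)$. So for each $z\in B$ there is $w\in A$ with $f_w(x,z)\ge V(x)$ or with some $g_{i,w}(x,z)>0$. The left inequality in (3.1) gives

$$H(x,z)\ge(\rho-M_k)\,{\rm dist}(z,A)^{k+1}.\qquad∎$$

**Remark 3.1.** For a convex lower level, one may take $k=N=1$, $\rho=0$ and $G=\emptyset$, because linearizations are then minorants. At a KKT point $u$, the multiplier rule gives $W(x,\{y,u\})=f(x,u)$. This is the surrogate of [1].

### 3.2 Generic Smooth Problems

We now state the main result.

**Theorem 3.2.** *There is an open set $\mathcal G\subset\mathcal D$ with the following properties.*

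*(i) For every $\varphi\in\mathcal D$ and Lebesgue almost every $Q\in\mathcal P$, the data $\varphi(x,z)+Q(z)$ belong to $\mathcal G$. In particular, $\mathcal G$ is dense.*

*(ii) Every $\varphi\in\mathcal G$ has a neighborhood on which Assumption 3.1 holds with $k=d+2$, $N=d$ and one constant $c>0$.*

*(iii) Let $\varphi\in\mathcal G$, $k=d+2$, $N=d$ and $\rho>M_k(\varphi)$. There are $\eta>0$ and a neighborhood of $\varphi$ such that HSVF is equivalent to (BP) for all data in this neighborhood, every $\eta$-net $G$ and every $F$.*

Multijet transversality would bound the number of exact minimizers by $d+1$. A uniform constant $c$ requires more: we must control approximate minimizers that collide at different speeds. We use Kergin interpolation to pass to polynomials, as was done for colliding zeros of random fields in [22, 23]. We then count dimensions by differentiating along semialgebraic families, in the spirit of the asymptotic Sard theorem of [24].

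Throughout this subsection, $r:=d+2$. A *configuration* is a tuple $u=(u_1,\dots,u_r)$ of distinct points of $B$. We put $\delta_j(u):=\min_{i\ne j}\|u_i-u_j\|$.

**Lemma 3.1.** *Let $h\ge0$ be continuous on $B$, and let $\varepsilon>0$. Suppose that no configuration satisfies*

$$h(u_j)\le\varepsilon\,\delta_j(u)^r,\qquad j=1,\dots,r.\tag{3.3}$$

*Then $h\ge\varepsilon\,{\rm dist}(\cdot,U)^r$ on $B$ for some set $U\subset B$ of at most $r-1$ points.*

**Proof.** Go through a finite set $D\subset B$ in order of nondecreasing $h$. Accept a point $z$ if $h(z)\le\varepsilon\|z-w\|^r$ for all previously accepted points $w$. Because of the ordering, any $r$ accepted points would satisfy (3.3). So the set $U_D$ of accepted points has at most $r-1$ elements.

By construction, $h(z)\ge\varepsilon\,{\rm dist}(z,U_D)^r$ for all $z\in D$. Let $D$ increase to a dense subset of $B$. Regard the sets $U_D$ as $(r-1)$-tuples and take a convergent subsequence. Its limit has the required property, by continuity. ∎

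Call a smooth map $\psi:\mathbb R^l\to\mathbb R^{m+1}$ *degenerate* if, for every $\varepsilon>0$, there is a smooth $\psi'$ such that

- $\|\psi'-\psi\|_B<\varepsilon$;
- $h_{\psi'}\ge0$ on $B$;
- some configuration satisfies (3.3) with $h=h_{\psi'}$.

The degenerate maps form a closed set with respect to $\|\cdot\|_B$.

Let $\Lambda:=\{\lambda\in\mathbb R^{m+1}_+:\sum_i\lambda_i=1\}$. For $t>0$, let $\Sigma_t$ be the set of pairs $(P,u)$, with $P\in\mathcal P$ and $u$ a configuration, for which there are $\lambda_j\in\Lambda$ and $\xi_j\in\mathcal N_B(u_j)$ satisfying

$$\sum_{i=0}^m\lambda_{ji}|P_i(u_j)|+\Big\|\sum_{i=0}^m\lambda_{ji}\nabla P_i(u_j)+\xi_j\Big\|\le t\,\delta_j(u)^{r-1},\qquad j=1,\dots,r.\tag{3.4}$$

These sets increase with $t$. The set $\Sigma:=\bigcap_{t>0}{\rm cl}\,\Sigma_t\subset\mathcal P\times B^r$ is semialgebraic.

**Lemma 3.2.** *If $\psi$ is degenerate, then $(\Pi_{\bar u}\psi,\bar u)\in\Sigma$ for some $\bar u\in B^r$.*

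**Proof.** Take $\varepsilon$, $\psi'$ and $u$ as in the definition. Write $h=h_{\psi'}$ and $\delta_j=\delta_j(u)$. Let $w_j$ minimize

$$h(z)+16\varepsilon\delta_j^{r-2}\|z-u_j\|^2$$

over $B$. Comparing with $z=u_j$ and using $h\ge0$, we get

$$0\le h(w_j)\le\varepsilon\delta_j^r,\qquad\|w_j-u_j\|\le\delta_j/4.$$

Hence $\|w_i-w_j\|\ge\|u_i-u_j\|/2$. So $w$ is a configuration, and $\delta_j(w)\ge\delta_j/2$.

The optimality condition for a finite maximum of smooth functions over a convex set provides $\xi_j\in\mathcal N_B(w_j)$ and $\lambda_j\in\Lambda$, supported on the indices with $\psi_i'(w_j)=h(w_j)$, such that

$$\Big\|\sum_i\lambda_{ji}\nabla\psi'_i(w_j)+\xi_j\Big\|=32\varepsilon\delta_j^{r-2}\|w_j-u_j\|\le8\varepsilon\delta_j^{r-1}.$$

Moreover, $\sum_i\lambda_{ji}|\psi_i'(w_j)|=h(w_j)$. By Lemma 2.1, $(\Pi_w\psi',w)\in\Sigma_t$ with $t=2^{r-1}(8+{\rm diam}\,B)\varepsilon$.

Let $\varepsilon\to0$ along a sequence for which $w$ converges to some $\bar u$. Then $\Pi_w\psi'\to\Pi_{\bar u}\psi$, which proves the claim. ∎

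For a configuration $u$ and $\lambda\in\Lambda^r$, define

$$E(u,\lambda):=\{Q\in\mathcal P:\lambda_j^TQ(u_j)=0,\ j=1,\dots,r\}$$

and

$$R_j(z):=\frac{\lambda_j}{\|\lambda_j\|^2}\prod_{i\ne j}\frac{(z-u_i)^T(u_j-u_i)}{\|u_j-u_i\|^2}.$$

The maps $R_j\in\mathcal P$ satisfy

$$\lambda_j^TR_j(u_j)=1,\qquad R_j(u_i)=0\ \ (i\ne j),\qquad\|R_j\|_B\le C\delta_j(u)^{1-r},\tag{3.5}$$

with $C$ independent of $u$ and $\lambda$. In particular, $E(u,\lambda)$ has codimension $r$.

A *limit space at* $\bar u\in B^r$ is a limit, in the Grassmannian, of spaces $E(u^n,\lambda^n)$ with $u^n\to\bar u$. Limit spaces have codimension $r$, and by compactness at least one exists at every $\bar u$.

**Lemma 3.3.** *The set $\Sigma$ is covered by the images of finitely many $C^\infty$ maps $a\mapsto(P(a),u(a))\in\Sigma$, defined on open subsets of Euclidean spaces, such that for every $a$ the range of $DP(a)$ lies in a limit space at $u(a)$.*

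**Proof.** We prove the statement for all semialgebraic subsets of $\Sigma$, by induction on the dimension $s$. For $s=0$, constant maps suffice. For $s\ge1$, it is enough to treat the image of a semialgebraic $C^\infty$ embedding $a\mapsto(P(a),u(a))$ of $O=(0,1)^s$.

By semialgebraic choice, there is a semialgebraic family

$$(P^t(a),u^t(a))\in\Sigma_t,\qquad (a,t)\in O\times(0,1),$$

within distance $t$ of $(P(a),u(a))$. Apply Lemma 2.2 to the coordinates of $P^t(a)-P(a)$ and of $u^t(a)-u(a)$, and to the functions

$$e_{ji}(a,t):=P_i^t(a)\big(u^t_j(a)\big).$$

Let $Z$ be the closure in $O$ of the union of the exceptional sets. It has dimension less than $s$, so its image is covered by the induction hypothesis. It remains to verify the assertion on $O\setminus Z$.

Fix $a\in O\setminus Z$. For each $t$, choose $\lambda_j^t,\xi_j^t$ satisfying (3.4) for $(P^t(a),u^t(a))$. Choose $t_n\downarrow0$ such that $E(u^{t_n}(a),\lambda^{t_n})$ converges to a limit space $E$ at $u(a)$.

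Let a dot denote the derivative at $a$ in an arbitrary fixed direction, with $t$ held fixed. Lemma 2.2 gives, as $t\downarrow0$,

$$\dot P^t=\dot P+O(t),\qquad\dot u_j^t=O(1),\qquad\dot e_{ji}=O(|e_{ji}|).$$

The function $a'\mapsto(\xi_j^t)^Tu_j^t(a')$ has a maximum at $a$, because $u^t_j(a')\in B$. Thus $(\xi_j^t)^T\dot u_j^t=0$. The chain rule gives $\dot e_{ji}=\dot P_i^t(u_j^t)+\nabla P_i^t(u_j^t)^T\dot u_j^t$. Therefore, by (3.4),

$$b_j^t:=(\lambda_j^t)^T\dot P^t(u_j^t)=\sum_i\lambda_{ji}^t\dot e_{ji}-\Big(\sum_i\lambda^t_{ji}\nabla P_i^t(u_j^t)+\xi_j^t\Big)^T\dot u_j^t=O\big(t\,\delta_j(u^t)^{r-1}\big).$$

Let $R_j^t$ be the maps in (3.5) for $(u^t,\lambda^t)$. Then

$$\dot P^t-\sum_jb_j^tR_j^t\in E(u^t,\lambda^t),\qquad\sum_jb_j^tR_j^t=O(t).$$

Passing to the limit along $t_n$ gives $\dot P\in E$. Since $E$ does not depend on the direction, it contains the range of $DP(a)$. ∎

**Proof of Theorem 3.2.** Let $\mathcal G$ consist of those $\varphi$ for which $\varphi_{x,v}$ is nondegenerate whenever $x\in X$ and $|v|\le\|\varphi\|$. Suppose that $\varphi^n\to\varphi$ and that $\varphi^n_{x^n,v^n}$ is degenerate, with $x^n\in X$ and $|v^n|\le\|\varphi^n\|$. At a limit point $(x,v)$ of $(x^n,v^n)$, the map $\varphi_{x,v}$ is degenerate and $|v|\le\|\varphi\|$. Hence $\mathcal G$ is open.

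(i) Fix $\varphi$. If $\varphi+Q\notin\mathcal G$, then $\varphi_{x,v}+Q$ is degenerate for some $(x,v)$. Since $\Pi_uQ=Q$, Lemmas 3.2 and 3.3 show that $Q$ lies in the image of one of finitely many $C^\infty$ maps

$$\Theta(a,x,v):=P(a)-\Pi_{u(a)}\varphi_{x,v},\qquad(x,v)\in\mathbb R^{d+1}.$$

We show that $D\Theta$ is nowhere surjective.

Fix a smooth $\psi$, and differentiate the identity $(\Pi_u\psi)(u_j)=\psi(u_j)$ with respect to $u$ in a direction $\dot u$. The first derivatives of $\Pi_u\psi$ and $\psi$ agree at $u_j$, so the terms caused by moving the evaluation point cancel. What remains is

$$\big(D_u(\Pi_u\psi)[\dot u]\big)(u_j)=0,\qquad j=1,\dots,r.$$

Thus the range of $D_u(\Pi_u\psi)$ lies in $E(u,\lambda)$ for every configuration $u$ and every $\lambda$. By continuity, at any $\bar u\in B^r$ this range lies in every limit space at $\bar u$.

It follows that the range of $D_a\Theta$ lies in the limit space given by Lemma 3.3. Hence

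$${\rm rank}\,D\Theta\le(\dim\mathcal P-r)+(d+1)=\dim\mathcal P-1.$$

By Sard's theorem, the image of $\Theta$ has measure zero.

(ii) Suppose that the assertion fails at $\varphi\in\mathcal G$. Then there are $\varphi^n\to\varphi$ and $x^n\in X$, with finite lower level values $v^n$, such that no set of at most $d+1$ points satisfies (3.2) with $k=r$ and $c=1/n$.

Put $\psi^n=\varphi^n_{x^n,v^n}$. We have $h_{\psi^n}\ge0$ on $B$. By Lemma 3.1, some configuration satisfies (3.3) for $h_{\psi^n}$ with $\varepsilon=1/n$. Since $|v^n|\le\|\varphi^n\|$, we may assume that $(x^n,v^n)\to(x,v)$ with $|v|\le\|\varphi\|$. Then $\psi^n\to\varphi_{x,v}$, so $\varphi_{x,v}$ is degenerate. This contradicts $\varphi\in\mathcal G$.

(iii) Since $k+1\le2d+3$, the constant $M_k$ depends continuously on the data. Shrink the neighborhood in (ii) so that $M_k<\rho$ on it. Now apply Theorem 3.1(ii) with any $\eta<c/(2\rho)$. ∎

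### 3.3 Analytic Problems

For analytic data, genericity can be replaced by a finiteness condition, which is also necessary. Let $\Gamma$ be the closure of $\{(x,V(x)):x\in X,\ Y(x)\ne\emptyset\}$.

**Theorem 3.3.** *Let $X$ be semialgebraic, and let $\varphi$ be real analytic near $X\times B$. The following are equivalent.*

*(a) The set $\{z\in Y(x):f(x,z)\le v\}$ is finite for every $(x,v)\in\Gamma$.*

*(b) Assumption 3.1 holds with some constants.*

*(c) HSVF is exact for some $k$, $N$, $G$ and $\rho>M_k$.*

*In this case the parameters can be chosen so that HSVF is equivalent to (BP). If $V$ is continuous on its domain, then (a) says that every $S(x)$ is finite.*

**Proof.** Theorem 3.1 shows that (b) and (c) are equivalent, and that (b) yields equivalence with (BP). The domain of $V$ is compact, so $\Gamma$ is the graph of $V$ when $V$ is continuous on it. This gives the last assertion.

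For $p=(x,v)\in\Gamma$, write $h_p=h_{\varphi_{x,v}}$ on $B$. Then $h_p\ge0$ by continuity, and the set in (a) is the zero set of $h_p$. If (b) holds, taking limits in (3.2) gives $h_p\ge c\,{\rm dist}(\cdot,U)^k$ for some finite $U$. This proves (a).

Assume (a). We work in the o-minimal structure $\mathbb R_{\rm an}$ [25], in which $\Gamma$ and $(p,z)\mapsto h_p(z)$ are definable. This structure has cell decomposition and definable choice. In it, a definable function of $\tau$ that tends to zero as $\tau\downarrow0$ is $O(\tau^{1/k})$ for some $k$.

Decompose the set

$$\{(p,z):p\in\Gamma,\ z\text{ is a local minimizer of }h_p\text{ on }B\}$$

into finitely many cells, cylindrically over $p$. Choose definably one point in each nonempty fiber of each cell. This gives sets $U(p)$ whose size is bounded independently of $p$. Each fiber is connected, and a function on $B$ has only countably many local minimum values. Hence $h_p$ is constant on each fiber.

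Every connected component $C$ of a sublevel set $\{h_p\le\tau\}$ meets $U(p)$. Indeed, there are finitely many components, so $C$ is compact and relatively open in the sublevel set. A minimizer of $h_p$ on $C$ is therefore a local minimizer on $B$. The fiber containing it is connected and lies in the sublevel set, so it lies in $C$.

The diameters of these components tend to zero with $\tau$, uniformly in $p$. Otherwise there would be $p^n\to p$ in $\Gamma$, $\tau_n\to0$, and components whose diameters stay away from zero. A Hausdorff limit of them would be a connected set with more than one point on which $h_p$ vanishes. This contradicts (a).

Consequently, the bounded, nondecreasing, definable function

$$\theta(\tau):=\sup\{{\rm dist}(z,U(p)):p\in\Gamma,\ z\in B,\ h_p(z)\le\tau\}$$

tends to zero as $\tau\downarrow0$. So there are $C_0>0$ and $k$ with $\theta(\tau)\le C_0\tau^{1/k}$ for all $\tau\ge0$. Taking $\tau=h_p(z)$ gives (3.2) with $c=C_0^{-k}$. ∎

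### 3.4 Sharpness and Comparison with Other Formulations

A *reference scheme of size $N$* consists of a finite set $G\subset B$ and a rule that accepts or rejects each tuple $(x,y,u_1,\dots,u_N)\in X\times B^{N+1}$. The decision may depend only on the tuple and on the germs of $\varphi(x,\cdot)$ at the *nodes* $G\cup\{y,u_1,\dots,u_N\}$. The accepted tuples are its feasible points.

Multipliers and similar variables can be absorbed into the rule. Thus the KKT formulation, SVF and HSVF are reference schemes, of sizes $0$, $1$ and $N$.

**Theorem 3.4.** *Suppose that $X$ has nonempty interior.*

*(i) There is a nonempty open set $\mathcal O\subset\mathcal D$ such that no reference scheme of size $N<d$ is exact throughout a nonempty open subset of $\mathcal O$.*

*(ii) Let $l=1$. On a nonempty open set of data, HSVF is not exact for any $k<2\lfloor d/2\rfloor+2$, $\rho>M_k$, $N$ and $G$.*

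**Proof.** We may assume that $0$ is interior to both $X$ and $B$. In both constructions $g^0\equiv(-1,\dots,-1)$, so $Y(x)=B$ for all nearby data.

(i) Choose distinct points $z_0,\dots,z_d\in{\rm int}\,B$, and put $p(z)=\prod_j\|z-z_j\|^2$. Take disjoint closed balls $B_j\subset B$, centered at $z_j$, on which $\nabla^2p$ is positive definite. Take smooth functions $\chi_j$ equal to $1$ on $B_j$ and to $0$ on the other balls. Let

$$f^0(x,z)=p(z)+\sum_{j=1}^dx_j\chi_j(z).$$

For data near $(f^0,g^0)$, let $v_j(x)=\min_{B_j}f(x,\cdot)$. Choose a small $\gamma>0$, and then a small neighborhood $\mathcal O$ of $(f^0,g^0)$, so that the following hold for $\varphi\in\mathcal O$ and $\|x\|\le\gamma$:

- $f(x,\cdot)$ is strictly convex on each $B_j$;
- $f(x,\cdot)>\max_jv_j(x)$ on $B\setminus\bigcup_j{\rm int}\,B_j$;
- $\|x-(v_j(x)-v_0(x))_{j=1}^d\|\le\gamma$.

By Brouwer's theorem, the map $x\mapsto x-(v_j(x)-v_0(x))_{j=1}^d$ has a fixed point $x^*$. All the values $v_j(x^*)$ are equal, so $S(x^*)$ consists of $d+1$ points, one in the interior of each ball.

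Suppose that a scheme of size $N<d$ is exact on a neighborhood of some $\varphi\in\mathcal O$. Replacing $\varphi(x,z)$ by $\varphi(x,z-\zeta)$, with $\zeta$ small, translates $S(x^*)$ by $\zeta$. So we may assume that $S(x^*)\cap G=\emptyset$.

Take an accepted tuple $(x^*,y,u)$. Since $N+1<d+1$, some $z'\in S(x^*)$ is not a node. Subtract from $f$ a small bump function that is positive at $z'$ and vanishes near all nodes. The tuple is still accepted, but $y$ is no longer optimal. This contradicts exactness.

(ii) Put $q=\lfloor d/2\rfloor+1$ and

$$f^0(x,z)=z^{2q}+\sum_{i=1}^{2q-2}x_iz^i.$$

Keep any remaining coordinate of $x$ equal to zero. The map $(x_1,\dots,x_{2q-2},z)\mapsto(\partial_z^if^0)_{i=1}^{2q-1}$ vanishes at the origin and has an invertible Jacobian there. By degree theory, for all nearby data there is a point $(x^*,z^*)$ near the origin at which $\partial_z^if=0$ for $1\le i\le2q-1$. Also $\partial_z^{2q}f>0$ on $X\times B$. Thus $S(x^*)=\{z^*\}$.

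Let $k<2q$ and $\rho>M_k$. Then

$$f_{z^*}(x^*,z)=V(x^*)-\rho|z-z^*|^{k+1}.$$

For $w\ne z^*$, (3.1) gives $f_w(x^*,z^*)<V(x^*)$. Given a finite set $A$, every $z\ne z^*$ close enough to $z^*$ therefore satisfies $\max_{w\in A}f_w(x^*,z)<V(x^*)$. Such a point is feasible in the definition of $W$, since $g_{i,w}\le g_i<0$. Hence $W(x^*,A)<V(x^*)$, and $(x^*,z^*)$ has no lift. ∎

Both open sets meet $\mathcal G$. So in Theorem 3.2(iii) the number $d$ cannot be lowered, and neither can the order $d+2$ when $d$ is even. The bump argument also shows that, if some $S(x)$ is infinite, no reference scheme of any size is exact on a neighborhood of the data.

## 4 A Complementarity Formulation for Scalar Lower Levels

The polynomial $\Psi$ of Proposition 3.1 is large in general. For a class of problems with $l=1$, we can dispense with $\Psi$, $G$ and $\rho$, and keep the comparison constraints of SVF.

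In this section $X$ need not be compact, and $Y(x)=[a(x),b(x)]$ with continuous functions $a\le b$.

**Assumption 4.1.** There are $n\ge2$, $\sigma\in\{-1,1\}$ and positive smooth functions $\omega_1,\dots,\omega_{n-1}$ of $(x,z)$ such that the sequence

$$f_1=\partial_zf,\qquad f_{j+1}=\partial_z(\omega_jf_j)$$

satisfies $\sigma f_n(x,z)>0$ for all $x\in X$ and $z\in Y(x)$.

The reference points will be the *virtual roots* of this sequence. These were introduced for polynomials in [26] and extended to generalized derivative sequences in [27]. We express them through complementarity conditions.

Put $u_{q,0}:=a(x)$ and $u_{q,q+1}:=b(x)$ for $0\le q\le n-1$. For $1\le i\le q\le n-1$, introduce variables $u_{q,i},\alpha_{q,i},\beta_{q,i}$ subject to

$$\begin{gathered}\sigma(-1)^{q-i}f_{n-q}(x,u_{q,i})=\alpha_{q,i}-\beta_{q,i},\qquad\alpha_{q,i}\beta_{q,i}=0,\\0\le\alpha_{q,i}\perp u_{q,i}-u_{q-1,i-1}\ge0,\qquad0\le\beta_{q,i}\perp u_{q-1,i}-u_{q,i}\ge0.\end{gathered}\tag{4.1}$$

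The formulation is

$$({\rm RSVF})\qquad\min F(x,y)\quad{\rm s.t.}\quad x\in X,\ y\in Y(x),\ (4.1),\ \ f(x,y)\le f(x,u_{n-1,i})\ \ (i=0,\dots,n).$$

**Theorem 4.1.** *Under Assumption 4.1, projection onto $(x,y)$ is a homeomorphism from the feasible set of RSVF onto $\mathcal F$. Hence the local solutions of the two problems correspond one to one, and so do the global solutions.*

**Proof.** Fix $x$. We show by induction on $q$ that (4.1) determines the variables of level $q$ uniquely, that $u_{q,0}\le\dots\le u_{q,q+1}$, and that

$$\sigma(-1)^{q-i}f_{n-q}(x,\cdot)>0\quad\text{on }(u_{q,i},u_{q,i+1}),\qquad i=0,\dots,q.\tag{4.2}$$

For $q=0$ this is Assumption 4.1.

Let $q\ge1$ and $1\le i\le q$. By the induction hypothesis, the function

$$p_i:=\sigma(-1)^{q-i}(\omega_{n-q}f_{n-q})(x,\cdot)$$

is strictly increasing on $J_i:=[u_{q-1,i-1},u_{q-1,i}]$. In (4.1), $\alpha_{q,i}$ and $\beta_{q,i}$ are the positive and negative parts of the left side of the first equation. The other conditions say that $u_{q,i}\in J_i$, that it is the left endpoint if $p_i(u_{q,i})>0$, and that it is the right endpoint if $p_i(u_{q,i})<0$.

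Exactly one point has these properties. Within $J_i$, the function $p_i$ is negative to its left and positive to its right. The points of level $q$ are ordered because the intervals $J_i$ are. A point of $(u_{q,i},u_{q,i+1})$ lies either in $J_i$ to the right of $u_{q,i}$, or in $J_{i+1}$ to the left of $u_{q,i+1}$. Only the second case occurs for $i=0$, and only the first for $i=q$. Both cases give (4.2), which completes the induction.

For $q=n-1$, (4.2) shows that $f(x,\cdot)$ is monotone between consecutive points $u_{n-1,i}$. Therefore

$$V(x)=\min_{0\le i\le n}f(x,u_{n-1,i}),$$

and the projection is a bijection onto $\mathcal F$. The solution of (4.1) is unique and locally bounded in $x$, and (4.1) is preserved under limits. Hence this solution is continuous in $x$, and the inverse of the projection is continuous. ∎

**Example 4.1.** For Mirrlees' problem, take $\omega_1=\frac12e^{(z+1)^2}$, $\omega_2=1$ and $\omega_3=e^{-4z}$. Then

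$$\omega_1f_1=x(z+1)+(z-1)e^{4z},\qquad f_2=x+(4z-3)e^{4z},\qquad f_3=(16z-8)e^{4z},\qquad f_4=16.$$

So Assumption 4.1 holds with $n=4$. With six scalar reference points, RSVF has exactly the local and global solutions of Mirrlees' problem.

## 5 Conclusion

A surrogate value function built from finitely many derivatives can be exact without lower level convexity or constraint qualifications. For generic smooth problems, $d$ variable reference points are necessary and sufficient. For analytic problems, exactness is characterized by a finiteness condition.

Compared with [1], the general results require more smoothness and bounded domains. They are structural, and we do not claim an efficient algorithm. The required mesh of $G$ depends on a growth constant that our proof does not compute, although HSVF admits only bilevel feasible points for every $G$ once $\rho\ge M_k$. For odd $d$, we have not decided whether the optimal order is $d+1$ or $d+2$.
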